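# Travelling salesman paths on Demidenko matrices: asymmetric distances and many salesmen

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Path-TSP asks for a shortest Hamiltonian path between two prescribed cities. Çela, Deineko and Woeginger solved it in $O(n^6)$ time for one salesman and a symmetric $n\times n$ Demidenko matrix.

We remove each of these two restrictions separately. For one salesman, the problem is solvable in polynomial time $O(n^{20})$ on all Demidenko matrices, symmetric or not. On symmetric Demidenko matrices, it is solvable in $O(n^4)$ time for any number of salesmen, when the set of end cities is prescribed and their pairing is free.

## 1 Introduction

In the travelling salesman problem (TSP) we are given cities $1,\dots,n$ and a matrix $C=(c_{ij})$, where $c_{ij}$ is the distance from $i$ to $j$. We seek a shortest round trip through all cities. In the *Path-TSP* the trip must lead from a given city $s$ to a given city $t\ne s$.

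For symmetric distances we also consider the version with $k$ salesmen. Given a set $T$ of $2k$ cities, a *$T$-cover* is a system of $k$ disjoint paths that together visit all cities and whose ends are exactly the cities of $T$. For $k=1$, finding a shortest $T$-cover is the Path-TSP. All these problems are NP-hard in general.

**Polynomially solvable cases of the TSP.** A central result in this area concerns *Demidenko matrices*. These are the matrices that satisfy, for all $i<j<j+1<l$,

$$
\begin{aligned}
c_{ij}+c_{j,j+1}+c_{j+1,l}&\le c_{i,j+1}+c_{j+1,j}+c_{jl}, &&(1)\\
c_{ji}+c_{j+1,j}+c_{l,j+1}&\le c_{j+1,i}+c_{j,j+1}+c_{lj}, &&(2)\\
c_{ij}+c_{l,j+1}&\le c_{i,j+1}+c_{lj}, &&(3)\\
c_{ji}+c_{j+1,l}&\le c_{j+1,i}+c_{jl}. &&(4)
\end{aligned}
$$

Demidenko [5] proved that they admit an optimal tour that is pyramidal, so the TSP is solvable in $O(n^2)$ time; see the surveys [2, 9]. His theorem does not assume symmetry, and it covers all Monge matrices. For symmetric matrices, (1)–(4) are equivalent to

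$$c_{ij}+c_{pl}\le c_{ip}+c_{jl}\qquad\text{for all } i<j<p<l. \tag{5}$$

**Polynomially solvable cases of the Path-TSP.** Garcia & Tejel [7] and Garcia, Jodra & Tejel [6] treated points in convex position. The closest work to ours is by Çela, Deineko & Woeginger [3], who solve the Path-TSP on symmetric Demidenko matrices in $O(|t-s|n^5)$ time. Their proof eliminates certain pairs of arcs by reversing subpaths, which requires symmetry. A related unweighted problem, covering a proper interval graph by few paths with prescribed ends, was solved by Asdre & Nikolopoulos [1].

**Contribution and organization of the paper.** We strengthen the main theorem of [3] in two ways.

- The Path-TSP with arbitrary $s$ and $t$ is solvable in $O(n^{20})$ time on the whole class (1)–(4) (Theorem 4.3). The structure theory of [3] fails on this class, and we develop a replacement.
- On symmetric Demidenko matrices, a shortest $T$-cover can be found in $O(n^4)$ time, however large $T$ is (Theorem 5.3). As a consequence, the multi-depot TSP is polynomially solvable on metric Demidenko matrices (Corollary 5.4).

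Section 2 fixes terminology and normalizes the matrix. Section 3 analyzes optimal paths without assuming symmetry. Sections 4 and 5 give the two algorithms, and Section 6 lists open questions.

## 2 Definitions, notations and preliminaries

### 2.1 Paths

We write $[a,b]=\{a,a+1,\dots,b\}$. The prescribed end cities are called *terminals*. An arc $(i,j)$ goes *up* if $i<j$ and *down* otherwise. Its *span* is the interval between its ends, and it *passes over* the cities strictly between them. Two arcs *cross* if their spans are $[i,p]$ and $[j,l]$ with $i<j<p<l$. They *cross oppositely* if, in addition, one goes up and the other goes down.

An inner city of a path is a *peak* if both its neighbours are smaller, and a *valley* if both are larger. Peaks and valleys are the *turning cities*. They cut the path into maximal monotone subpaths, called *runs*.

The *range* of a run is the interval between its ends. Of two consecutive runs, one has its range properly contained in that of the other, and we call it the *smaller* one. A *zigzag* is a run, neither the first nor the last, that is smaller than both adjacent runs.

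Following [3], a path is *$\lambda$-pyramidal* if it first increases and then decreases, and *$\nu$-pyramidal* if it first decreases and then increases. Either phase may be empty. The smallest city of a $\lambda$-pyramidal path is one of its ends, and so is the largest city of a $\nu$-pyramidal path.

### 2.2 Classes of matrices

Call a matrix *normal* if it has the following two properties.

- **(N1)** If two arcs have the same direction and the span of the first is properly contained in that of the second, then the first is strictly shorter.
- **(N2)** $c_{j,j+1}=c_{j+1,j}$ for all $j$. We denote this value by $g_j$.

Property (N1) is a directed, strict form of the anti-Robinson property. A connection between that property and symmetric Demidenko matrices is used in [4].

**Lemma 2.1.** *For every Demidenko matrix $C$ there is a normal matrix $C'$ such that every optimal $(s,t)$-path for $C'$ is optimal for $C$. If $C$ is symmetric, then $C'$ can be chosen symmetric, and the same holds for $T$-covers.*

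*Proof.* Replace $c_{ij}$ by $c_{ij}+u_i+v_j$, and write $x_j=v_{j+1}-v_j$ and $y_j=u_{j+1}-u_j$. The new matrix satisfies (N1) with weak inequalities if, for all $j$,

$$
\begin{aligned}
x_j^-:=\max_{i<j}(c_{ij}-c_{i,j+1})&\le x_j\le \min_{l>j+1}(c_{lj}-c_{l,j+1})=:x_j^+,\\
y_j^-:=\max_{i<j}(c_{ji}-c_{j+1,i})&\le y_j\le \min_{l>j+1}(c_{jl}-c_{j+1,l})=:y_j^+.
\end{aligned}
$$

Here an empty maximum is $-\infty$ and an empty minimum is $+\infty$. Property (N2) holds if $x_j-y_j=c_{j+1,j}-c_{j,j+1}$.

Both intervals are nonempty by (3) and (4). By (1) and (2),

$$x_j^--y_j^+\le c_{j+1,j}-c_{j,j+1}\le x_j^+-y_j^-.$$

Hence suitable $x_j$ and $y_j$ exist. For symmetric $C$ we may take $u=v$.

The modification changes the lengths of all feasible solutions by the same constant. Finally, add $\varepsilon|i-j|$ to every entry. This makes (N1) strict, and for small $\varepsilon>0$ it creates no new optimal solution. $\Box$

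The normalization is needed only in the proofs. Both algorithms minimize over families of solutions that do not depend on the matrix. Normality is preserved by the reflection $i\mapsto n+1-i$, and by transposition, which reverses all paths.

**Example 2.2.** Let $n=6$, $s=2$ and $t=5$. Put $c_{ij}=0$ for $i,j\in[2,5]$, put $c_{16}=2$, and set all other entries to $1$. This is a Demidenko matrix. The path $\langle2,4,6,1,3,5\rangle$ has length $3$, while every path that visits $1$ before $6$ has length at least $4$. Thus every optimal path visits $n$ before $1$, although $s<t$. Consequently Claim 5.1 of [3] fails without symmetry, and so does Lemma 3.2 of [3], from which it is derived.

## 3 Crossing pairs of arcs and structural properties of optimal TSP-paths

In this section the matrix is normal and $\tau$ is an optimal Hamiltonian $(s,t)$-path. We do not assume $s<t$, and we write $\ell=\min\{s,t\}$ and $h=\max\{s,t\}$.

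We first relocate peaks, a classical device in proofs about pyramidal tours [2, 9].

**Observation 3.1.** *Suppose that the cities $[j,m]$ are not terminals and form a $\lambda$-pyramidal subpath of $\tau$. Suppose also that both neighbours of this subpath are smaller than $j$, and let $u$ be the larger neighbour. Put $\sigma=g_j+\dots+g_{m-1}$.*

1. *Cutting out the subpath and joining its neighbours saves more than $\sigma+g_i$, for every $i\in[u,j-1]$.*
2. *Inserting $[j,m]$ monotonically into an arc between $j-1$ and a city above $m$ costs at most $\sigma+g_{j-1}$.*
3. *Inserting $[j,m]$ monotonically into an arc between $m+1$ and a city below $j$ costs at most $\sigma+g_m$.*

*Proof.* Delete $m,m-1,\dots,j$ in this order. Each city $y$ is a peak when it is deleted. The arc between $y$ and its smaller neighbour is replaced by an arc of the same direction and smaller span. The other arc at $y$ disappears. Its length is at least $g_{y-1}$, and for $y=j$ it is at least $g_i$. This proves the first statement.

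An insertion shrinks the span of the old arc and adds arcs between consecutive cities. So the other two statements follow from (N1) and (N2). $\Box$

**Lemma 3.2.** *For every peak $m$ there is a $j\le m$ such that $[j,m]$ satisfies the assumptions of Observation 3.1, and $j-1$ is a peak or a terminal.*

*Proof.* The assumptions hold for $j=m$. Choose $j$ minimal, and suppose that $j-1$ is neither a peak nor a terminal. Then $j-1$ has a larger neighbour.

If it has a neighbour above $m$, the first two parts of Observation 3.1 yield a shorter path. Otherwise $j-1$ is adjacent to the subpath on $[j,m]$, and its other neighbour is smaller than $j-1$. Then $[j-1,m]$ also satisfies the assumptions, which contradicts minimality. $\Box$

We call $[j,m]$ the *block* of the peak $m$. Blocks of valleys are defined by reflection. Each block contains exactly one turning city.

By Lemma 3.2, directly below a peak block lies another peak block or a terminal. The mirror statement holds for valley blocks. Hence the blocks are disjoint and form four *stacks* of adjacent intervals, possibly empty. Each stack is ordered outwards from its terminal.

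- Valley blocks fill $[1,\ell-1]$.
- Peak blocks fill an interval directly above $\ell$.
- Valley blocks fill an interval directly below $h$.
- Peak blocks fill $[h+1,n]$.

The cities between the second and third stacks form an interval $K$, possibly empty, which we call the *corridor*. It contains no turning city.

Call a run *wide* if its range contains $[\ell,h]$. The positions of the stacks give two facts.

- **(F1)** A run between two turning cities has a terminal in the interior of its range.
- **(F2)** A run whose range meets $K$ is wide.

Reflecting if necessary, we assume from now on that $\tau$ visits $1$ before $n$. Its *front part* is the $(s,n)$-subpath, and its *back part* is the $(1,t)$-subpath. Each part is a union of runs, and any two consecutive runs lie in a common part.

For two arcs of $\tau$, the *enclosed* cities are those visited from the head of the earlier arc to the tail of the later arc. The next lemma replaces subpath reversal by exchanges of successors, as in the patching method of Gilmore & Gomory [8].

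**Lemma 3.3.** *If two arcs of the same part cross oppositely, then the enclosed cities form an interval without terminals.*

*Proof.* Exchanging the heads of two oppositely crossing arcs preserves one arc of each direction and shrinks both spans. By (N1) it reduces the total length.

Apply this exchange to the given arcs. It splits $\tau$ into an $(s,t)$-path $P$ and a cycle $Z$ on the enclosed cities. Since both arcs lie in one part, $P$ contains $1$ or $n$. No arc of $P$ crosses an arc of $Z$ oppositely, because a second exchange would give a Hamiltonian $(s,t)$-path shorter than $\tau$.

For a city $x$ of $P$, let $\omega(x)$ be the number of up arcs of $Z$ that pass over $x$. As $Z$ is a cycle, this is also the number of its down arcs that pass over $x$.

Consider an arc $(x,y)$ of $P$. An arc of $Z$ of the opposite direction passes over both $x$ and $y$ or over neither, since the two arcs do not cross. Hence $\omega(x)=\omega(y)$. So $\omega$ is constant on $P$, and it is zero because $P$ contains $1$ or $n$. Therefore no city of $P$ lies between $\min Z$ and $\max Z$. $\Box$

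**Lemma 3.4.** *Each part contains at most one zigzag. The range of a zigzag in the front part contains $t$ but not $s$, and the reverse holds in the back part. The $(1,n)$-subpath is a single run.*

*Proof.* Let $D$ be a zigzag of the front part, with range $[v,m]$. Let $U$ be the preceding run and $U'$ the following run. Since $1<v<m<n$, these runs also lie in the front part.

We show that no city of the front part outside $U$, $D$ and $U'$ belongs to $[v,m]$. The argument uses only Lemma 3.3, so by symmetry we may assume that $D$ goes down and that such a city occurs before $U$.

Let $x$ be the last such city before $U$. The run $U$ starts below $v$, so the arc $f$ leaving $x$ ends outside $[v,m]$. There are two cases.

- If $f$ goes up, it oppositely crosses the arc of $D$ that passes over $x$.
- If $f$ goes down, it oppositely crosses the arc of $U'$ that passes over $x$.

In both cases the enclosed cities include $m$ and the first city of $U$, but not $x$. This contradicts Lemma 3.3.

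In particular $s\notin[v,m]$, and so $t\in[v,m]$ by (F1). A second zigzag in the front part would not be adjacent to $D$, so both its ends would lie outside $[v,m]$. Its range contains $t$, and would therefore properly contain $[v,m]$. Interchanging the two zigzags gives a contradiction.

The back part is symmetric. A zigzag in the $(1,n)$-subpath would belong to both parts, which is now impossible. If that subpath had several runs, a run of minimum range size would be a zigzag. $\Box$

**Lemma 3.5.**

1. *Suppose that a run $U$ visits $K$, and that $D$ is a wide run of the opposite direction in the same part. Then the range of $U$ is properly contained in that of $D$.*
2. *At most four runs of $\tau$ visit $K$.*

*Proof.* For the first statement, let $x\in K$ be a city of $U$, and let $f$ be the arc of $D$ that passes over $x$. Suppose that $U$ extends beyond the range of $D$ on some side. On that side of $x$, some arc $e$ of $U$ crosses $f$ oppositely.

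If $U$ and $D$ are not consecutive, the enclosed cities include a whole run between two turning cities. By (F1) this contradicts Lemma 3.3.

If they are consecutive, then $e$ lies on the side of $x$ away from their common turning city. The enclosed cities include both $x$ and that turning city. A terminal lies between these two, which again contradicts Lemma 3.3. Distinct runs have distinct ranges, so the containment is proper.

For the second statement, suppose that three runs $U_1,U_2,U_3$ of the front part visit $K$, in this order. By the first statement and (F2), they have the same direction. Hence for $i=1,2$ there is a wide run $D_i$ of the opposite direction between $U_i$ and $U_{i+1}$.

The range of $U_2$ is smaller than those of $D_1$ and $D_2$, so a zigzag lies between $D_1$ and $D_2$. The range of $U_3$ is smaller than that of $D_2$, and the front part ends with a run of range $[1,n]$. So another zigzag of the front part lies after $D_2$. This contradicts Lemma 3.4.

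Thus at most two runs of the front part visit $K$, and the same holds for the back part. $\Box$

## 4 Polynomial solution of the Path-TSP with a Demidenko distance matrix: the asymmetric case

We keep the notation of Section 3. We show that $\tau$ can be assembled by growing the four stacks outwards while maintaining at most eight subpaths. The corridor is inserted at the end.

Ignoring the corridor, $\tau$ is a sequence $s,B_1,\dots,B_r,t$ of terminals and blocks. Each pair of consecutive members corresponds to one run. Let every block *point* along the smaller of its two runs.

A run is a *link* if some block points along it and it does not visit $K$. Cut the sequence at every run that is not a link. We call the resulting subpaths *fragments*. They cover all cities outside $K$.

If a block points along a link, the member at the other end is its *parent*. Following parents leads to one of three kinds of *root*:

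- a terminal;
- a block that points along a run visiting $K$;
- a pair of blocks that are each other's parent, in which case their common run is a zigzag.

**Claim 4.1.** *Each fragment has exactly one root, and there are at most eight fragments.*

*Proof.* Between two roots of one fragment there would be a run along which no block points. Such a run is not a link, so each fragment has one root.

There are two terminals and at most two zigzags. A zigzag is not wide, by Lemma 3.4. Hence at most one block points along any run that visits $K$. By Lemma 3.5 there are at most four roots of the second kind. $\Box$

**Claim 4.2.** *The blocks can be ordered so that every stack is listed outwards, and every block outside a root comes after its parent and after all blocks of its root. Here the terminals count as already listed.*

*Proof.* Put $\gamma(B)=g_{j-1}$ for a peak block $B=[j,m]$, and $\gamma(B)=g_w$ for a valley block $B=[v,w]$. The *ancestors* of $B$ are the blocks reached from it by following parents, including $B$ itself. Define

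$$\kappa(B)=\max\{\gamma(A): A\text{ is an ancestor of }B\}.$$

We show that $\kappa$ increases strictly along each stack. By reflection it suffices to consider a peak block $B=[j,m]$ that is followed in its stack by a block $B^+$. Since $g_m=\gamma(B^+)\le\kappa(B^+)$, it is enough to prove $\kappa(B)<g_m$.

City $m+1$ is an end of $B^+$. Its neighbour outside $B^+$ is smaller than $m+1$. That neighbour is not in $B$, because both neighbours of $B$ lie below $j$. So it lies below $j$ as well. Let $u$ be the larger neighbour of $B$. Since $\tau$ is optimal, the first and third parts of Observation 3.1 give

$$g_i<g_m\qquad\text{for all } i\in[u,j-1]. \tag{6}$$

In particular $\gamma(B)<g_m$. This finishes the case in which $B$ has no other ancestor.

Otherwise the parent of $B$ is a valley block $[v,w]$. We check that $u\le w$. The neighbour of $B$ along the link lies in $[v,w]$. The other run at $B$ extends below $v$, so the neighbour on that run lies below $v$ or in $K$. Suppose that it lies in $K$. Then $B$ lies above $h$, and the link is not wide by Lemma 3.5. Thus $v$ lies above $K$, and the neighbour is again below $v$.

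The runs used when following parents have nested, non-increasing ranges. Hence the turning city of every ancestor lies in $[v,m]$. As blocks are disjoint intervals, every ancestor $A$ has $\gamma(A)=g_i$ for some $i\in[w,j-1]$. Now (6) yields $\kappa(B)<g_m$.

Sort the blocks by $\kappa$, breaking ties by the number of links to the root. The value of a block is at least that of its parent block, and the two blocks of a root pair have equal values. So this order has the required properties. $\Box$

**Theorem 4.3.** *Let $C$ be an $n\times n$ matrix satisfying (1)–(4), not necessarily symmetric, and let $s\ne t$ be arbitrary cities. A shortest Hamiltonian path from $s$ to $t$ can be found in $O(n^{20})$ time.*

*Proof.* We use dynamic programming.

*States.* A state records four intervals of cities that have already been placed. They lie directly below and directly above each of the two terminals. The state also records the first and last cities of at most eight disjoint directed paths that cover these cities and the terminals. One path starts at $s$, and a different one ends at $t$.

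A state is thus described by four interval lengths and at most $14$ further cities. So there are $O(n^{18})$ states. Initially the intervals are empty, and the paths are $\langle s\rangle$ and $\langle t\rangle$.

*Transitions.* A transition extends one of the four intervals by an adjacent interval of unplaced non-terminal cities. These cities are traversed by a shortest pyramidal path with chosen first and last city. The path is $\lambda$-pyramidal for an upward extension and $\nu$-pyramidal for a downward extension.

The new path either stays separate or is attached by one arc to a free end of an existing path. Nothing is attached before $s$ or after $t$.

One end of the pyramidal path is the innermost new city, so each state has $O(n^2)$ transitions. The lengths of all these pyramidal paths are precomputed in $O(n^3)$ time by the standard recursion [9]. For every state we compute a cheapest sequence of transitions that reaches it. This takes $O(n^{20})$ time.

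*Completion.* Consider a state in which all cities outside $[\ell,h]$ are placed. The unplaced cities form an interval $I$. We try every order of the paths that begins with the path of $s$ and ends with the path of $t$, and we connect consecutive paths.

If $I$ is nonempty, we also choose up to four connections whose ends lie on opposite sides of $I$. The cities of $I$ are distributed optimally among them, with each connection remaining monotone.

The cost of such a distribution depends on $I$, on at most eight end cities, and on the directions. All $O(n^{10})$ values can be tabulated in $O(n^{10})$ time. Indeed, the smallest city of $I$ is assigned to one of the connections and becomes its new lower end. Each completion then takes constant time.

*Correctness.* Every completion is a Hamiltonian $(s,t)$-path. Conversely, let $\tau$ be optimal for the normal matrix of Lemma 2.1. Place its blocks in the order of Claim 4.2.

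At every moment, the placed members of each fragment form a single subpath. By Claim 4.1 there are at most eight such subpaths, and $s$ and $t$ lie in different ones. So every placement is a transition, whose cost is at most the length of the corresponding portion of $\tau$.

After the last block, the remaining connections distribute $K$ over at most four monotone runs, by Lemma 3.5. This is one of the completions considered. Hence the algorithm returns a path no longer than $\tau$. $\Box$

## 5 Efficient solution of the Path-TSP with a symmetric Demidenko distance matrix: many salesmen

In this section the matrix is symmetric. By Lemma 2.1 we may assume in the proofs that it is normal. All its principal submatrices are then normal too, and (5) is strict. Fix an optimal $T$-cover.

A *hole* of a path $Q$ is the set of cities strictly between two numerically consecutive cities of $Q$.

**Claim 5.1.** *If another path of the cover visits a hole of $Q$, then it lies entirely in that hole.*

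*Proof.* Otherwise it has an arc $e$ with exactly one end in the hole. This arc passes over some cities of $Q$, but not all. Hence it crosses an arc of $Q$.

Let the two spans be $[i,p]$ and $[j,l]$, where $i<j<p<l$. Replace the two arcs by the edges $\{i,j\}$ and $\{p,l\}$. Each new edge joins a portion of one path to a portion of the other. So we obtain another $T$-cover, and it is shorter by (5). $\Box$

A *spiral* is a path that starts at a terminal and continues with a sequence of subpaths, possibly none. Each of them is either $\nu$-pyramidal and entirely below all earlier cities, or $\lambda$-pyramidal and entirely above them.

The following description of a single path is essentially that of [3, Sections 3 and 5]. We derive it from Section 3 for completeness.

**Claim 5.2.** *Every path of the cover consists of two spirals whose last cities are joined by an edge. All cities of one spiral are smaller than all cities of the other.*

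*Proof.* The path is optimal on its own cities. Renumber these as $1,\dots,q$, and orient the path from $s$ to $t$ so that $1$ precedes $q$. Let $a$ be the largest city of the $(s,1)$-subpath.

Suppose that the $(q,t)$-subpath visits a city below $a$. Then it has a down arc $(u,v)$ with $v<a<u$. On the way from $a$ to $1$, some down arc passes over $v$, and it crosses $(u,v)$. Reversing the enclosed subpath shortens the path by (5), a contradiction.

Thus all cities of the $(s,1)$-subpath are smaller than all cities of the $(q,t)$-subpath. By Lemma 3.4 there is no zigzag. So the ranges of the runs increase up to the run from $1$ to $q$, and decrease afterwards. Only this run is wide.

It follows that the path first visits the two stacks at $s$, each in outward order. It then visits the corridor in increasing order, and finally the two stacks at $t$, each in inward order.

The first spiral consists of $s$, its two stacks, and the corridor, whose cities count as one-city pyramidal paths. The second spiral is the rest of the path, read backwards. $\Box$

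**Theorem 5.3.** *Let $C$ be a symmetric $n\times n$ Demidenko matrix, and let $T$ be any nonempty set of cities of even cardinality. A shortest $T$-cover can be found in $O(n^4)$ time.*

*Proof.* Call a path *complete* if its two ends are distinct terminals and it contains no other terminal. We compute four tables. Every finite entry is the length of a system of disjoint paths that covers an interval.

- For $W(i,j)$, the interval is $[i,j]$ and all paths are complete.
- For $F(i,j,x)$, the interval is $[i,j]$. One path leads from a terminal to $x$ and contains no other terminal. The other paths are complete.
- For $V(i,m,z)$, the interval is $[i,m]$. One path has no terminal and has ends $m$ and $z$. The other paths are complete.
- The entry $\Lambda(m,j,z)$ is the mirror image of $V$. The interval is $[m,j]$, and the special path has ends $m$ and $z$.

For $p\notin[i,j]$ we also store

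$$\bar F(i,j,p)=\min_x\{F(i,j,x)+c_{xp}\}.$$

The initial values are $W=0$ on empty intervals, $F(v,v,v)=0$ for $v\in T$, and $V(v,v,v)=\Lambda(v,v,v)=0$ for $v\notin T$. Every other entry is the minimum of the candidates below, or $\infty$ if it has none.

A pyramidal path receives a new largest city $m'>m$, with $m'\notin T$, at either end:

$$
\begin{aligned}
V(i,m',z)&\leftarrow V(i,m,z)+W(m+1,m'-1)+c_{mm'},\\
V(i,m',m)&\leftarrow V(i,m,z)+W(m+1,m'-1)+c_{zm'}.
\end{aligned} \tag{7}
$$

The mirror rules define $\Lambda$. In the remaining rules, $i\le m<j$. Complete paths can be added beside a spiral:

$$
\begin{aligned}
F(i,j,x)&\leftarrow W(i,m)+F(m+1,j,x),\\
F(i,j,x)&\leftarrow F(i,m,x)+W(m+1,j).
\end{aligned} \tag{8}
$$

A spiral can be continued by a pyramidal path that is entered at $p$ and left at $x$:

$$
\begin{aligned}
F(i,j,x)&\leftarrow V(i,m,z)+\bar F(m+1,j,p), &&\{p,x\}=\{m,z\},\\
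F(i,j,x)&\leftarrow \bar F(i,m,p)+\Lambda(m+1,j,z), &&\{p,x\}=\{m+1,z\}.
\end{aligned} \tag{9}
$$

Finally, two spirals can be joined:

$$W(i,j)\leftarrow \bar F(i,m,y)+F(m+1,j,y). \tag{10}$$

The right-hand sides of (7)–(10) refer only to shorter intervals. Each rule, and the definition of $\bar F$, has at most four free indices. So all tables are computed in $O(n^4)$ time. Each rule produces a path system of the stated kind, so $W(1,n)$ is at least the optimal length.

For the converse, we use induction on $j-i$. We show that if $[i,j]$ is a union of paths of the optimal cover, then $W(i,j)$ is at most their total length.

Let $Q$ be the path through $i$. By Claim 5.1, each hole of $Q$ is a union of paths of the cover, and so is $[\max Q+1,j]$. The induction hypothesis applies to all these intervals.

Split $Q$ into two spirals as in Claim 5.2. Rule (7) and its mirror build each pyramidal subpath together with the holes inside its range. Rules (8) and (9) assemble the two spirals together with the holes between their constituent subpaths. Rule (8) also adds the hole between the spirals and the interval $[\max Q+1,j]$. Rule (10) then joins the spirals, which completes the induction.

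Hence $W(1,n)$ is the optimal length, and an optimal cover is recovered by backtracking. $\Box$

In the *multi-depot TSP*, a nonempty set of cities is designated as depots. Each depot has one closed route, possibly empty, that visits no other depot. The routes must together visit all remaining cities, and their total length is to be minimized.

**Corollary 5.4.** *If a symmetric Demidenko matrix is a metric, then the multi-depot TSP with any number of depots is solvable in $O(n^4)$ time.*

*Proof.* Replace each depot by two consecutive copies at distance zero, and let $T$ consist of all copies. An instance of (5) that involves both copies of a depot is an equality or follows from the triangle inequality. So the enlarged matrix is a Demidenko matrix.

Every system of routes gives a $T$-cover of the same length. Conversely, identifying the copies turns a $T$-cover into closed routes that each contain a depot. On each route, skip all depots but one, and give the skipped depots empty routes. This does not increase the length. Now apply Theorem 5.3. $\Box$

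## 6 Final remarks

The Path-TSP is polynomially solvable on the same class (1)–(4) for which Demidenko solved the TSP. For symmetric matrices, it stays polynomial with an unbounded number of salesmen whose end cities may be paired freely.

The exponent in Theorem 4.3 is large, and we have not tried to optimize it. The state count allows all eight fragments to be active simultaneously, so a finer analysis of their interaction should reduce it.

Our two extensions do not combine directly, because the exchange in Claim 5.1 may reverse subpaths. We leave open whether the problem with many salesmen, given a set of start cities and a set of destination cities, is polynomially solvable on asymmetric Demidenko matrices.

## References

[1] K. Asdre and S.D. Nikolopoulos (2010). A polynomial solution to the $k$-fixed-endpoint path cover problem on proper interval graphs. *Theoretical Computer Science 411*, 967–975.

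[2] R.E. Burkard, V.G. Deineko, R. van Dal, J.A.A. van der Veen, and G.J. Woeginger (1998). Well-solvable special cases of the traveling salesman problem: a survey. *SIAM Review 40*, 496–546.

[3] E. Çela, V.G. Deineko, and G.J. Woeginger (2020). Travelling salesman paths on Demidenko matrices. arXiv:2009.14746.

[4] E. Çela, V.G. Deineko, and G.J. Woeginger (2023). Recognising permuted Demidenko matrices. arXiv:2302.05191.

[5] V.M. Demidenko (1979). The travelling salesman problem with asymmetric matrices. *Vestsi Akad. Navuk BSSR Ser. Fiz.-Mat. Navuk 1*, 29–35 (in Russian).

[6] A. Garcia, P. Jodra, and J. Tejel (1998). An efficient algorithm for on-line searching in Monge path-decomposable tridimensional arrays. *Information Processing Letters 68*, 3–9.

[7] A. Garcia and J. Tejel (1996). Using total monotonicity for two optimization problems on the plane. *Information Processing Letters 60*, 13–17.

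[8] P.C. Gilmore and R.E. Gomory (1964). Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research 12*, 655–679.

[9] P.C. Gilmore, E.L. Lawler, and D.B. Shmoys (1985). Well-solved special cases. Chapter 4 in *The Traveling Salesman Problem*, Wiley, Chichester, 87–143.
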